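\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\let\set\mathbb
\def\gl{\operatorname{GL}}
\def\pgl{\operatorname{PGL}}
\def\diag{\operatorname{diag}}
\def\mm{\mathfrak m}
\def\ideal{\mathfrak a}

\begin{document}
\begin{frontmatter}

\title{Murphy's law for the optimal ways to multiply\\ a $2\times2$-matrix by a $2\times 2s$-matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Up to symmetry, Strassen's scheme is the only optimal scheme for the product of two $2\times2$-matrices. For the product of a $2\times2$-matrix with a $2\times2s$-matrix, the optimal number of multiplications is known to be~$7s$. We show that, as $s$ varies, the optimal schemes for these formats are as complicated as they could be: every singularity defined over the integers occurs in the solution set of their Brent equations. We also show that over every finite field with more than two elements, some optimal scheme cannot be lifted modulo the square of the characteristic. Finally, we prove that over every algebraically closed field and for every~$s$, the solution set has dimension exactly $10s^2+7s+6$.
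\end{abstract}

\end{frontmatter}

\section{Introduction}

\cite{strassen} found a way to multiply two $2\times2$-matrices with seven multiplications, and \cite{winograd} showed that six are not enough. \cite{degroote} then determined all optimal schemes for this format: they form a single orbit of a symmetry group. For larger formats, most of what we know about the set of all schemes comes from computations. \cite{jm} found parameterized families for $3\times3$-matrices, and the experiments of \cite{berger} suggest that inequivalent schemes are the rule.

\cite{hks} found more than $13\,000$ inequivalent schemes for $3\times3$-matrices by solving the Brent equations modulo a prime and lifting the solutions to the integers. Their work raises two general questions. The first concerns the lifting step. It succeeded for almost all their schemes, although they saw no reason why it should. It does not always succeed. For example, the schemes with 47 multiplications for $4\times4$-matrices in characteristic two have not been lifted \citep{fawzi,km}, but these are not known to be optimal. One might hope that optimal schemes, which have no multiplication to spare, behave better. The second question is the dimension of the solution set. Families give lower bounds, and \cite{lbz} computed local upper bounds from Jacobian matrices. As far as we know, the exact dimension has not been determined for any format beyond $2\times2$ in which fast multiplication is possible.

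We answer both questions for the product of a $2\times2$-matrix with a $2\times n$-matrix, where $n=2s$ is even. Applying Strassen's scheme $s$ times gives $7s$ multiplications. This number is optimal, as shown by \cite{hk} for $\set Z_2$ and by \cite{shitov26} for arbitrary fields. Throughout the article, \emph{optimal scheme} means a scheme with $7s$ multiplications for one of these formats.

Our main result is that optimality places no restriction at all on the lifting behavior. Take any system of polynomial equations with integer coefficients, and any solution $\xi$ over an infinite field. We construct an optimal scheme, with $s$ depending on the system, whose lifts are those of~$\xi$ up to free parameters (Theorem~\ref{thm:murphy}). In the terminology of \cite{vakil}, optimal schemes satisfy Murphy's law. For example, for every prime $\ell$ and every $e\geq1$ there is an optimal scheme over $\overline{\set F}_\ell$ which lifts modulo $\ell^e$ but not modulo~$\ell^{e+1}$. Small fields need a separate construction. Over every finite field other than~$\set Z_2$, we give an optimal scheme for which the first step of Hensel lifting already fails (Theorem~\ref{thm:finite}). In spite of all this, the dimension of the solution set has a closed form, namely $10s^2+7s+6$ (Theorem~\ref{thm:dim}).

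Universality theorems of this kind go back to \cite{mnev}, and like him we use von Staudt's idea of expressing arithmetic by projective constructions. \cite{shitov16} and \cite{ss} encode polynomial systems into tensor rank problems, but they design the tensor for this purpose. Here the tensor is matrix multiplication, and the system is encoded in the choice of a scheme.

In Section~\ref{sec:brent} we write the Brent equations as one polynomial identity. In Section~\ref{sec:structure} we analyze the case of equality in Shitov's lower bound and find a structure shared by all optimal schemes. This yields the dimension (Sect.~\ref{sec:dim}). We then show how to force coincidences between summands to persist in every lift (Sect.~\ref{sec:tying}). We apply this first over finite fields (Sect.~\ref{sec:finite}) and then to arbitrary polynomial systems (Sect.~\ref{sec:murphy}). No computer calculations are used.

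\section{The Brent Equations as a Polynomial Identity}\label{sec:brent}

A scheme with $r$ multiplications over a commutative ring $\Lambda$ is a list of matrices $A_\iota\in\Lambda^{2\times2}$, $B_\iota\in\Lambda^{2\times n}$, $C_\iota\in\Lambda^{n\times2}$ with
\[
\sum_{\iota=1}^r A_\iota\otimes B_\iota\otimes C_\iota=\sum_{i,j,k}E_{i,k}\otimes E_{k,j}\otimes E_{j,i}.
\]
Comparing coefficients gives the equations of \cite{brent}. We encode the matrices as a polynomial, a row of polynomials, and a column of polynomials:
\[
a_\iota(x,y)=(x,-1)A_\iota(y,-1)^\top,\qquad b_\iota(v)=(1,v)B_\iota,\qquad c_\iota(u)=C_\iota(1,u)^\top.
\]
The Brent equations then become
\begin{equation}\label{eq:brent}
\sum_{\iota=1}^r a_\iota(x,y)\,c_\iota(u)\,b_\iota(v)=(x-u)(y-v)I_n.
\end{equation}
We write $\dot b_\iota$ and $\dot c_\iota$ for the coefficients of $v$ in $b_\iota$ and of $u$ in~$c_\iota$.

Several operations map schemes to schemes. We can \emph{rescale} the factors of a summand by units with product~$1$. A triple $(U,V,W)\in\gl_2\times\gl_2\times\gl_n$ acts by a M\"obius transformation on $x$ and~$u$, another one on $y$ and~$v$, and a change of basis in~$\Lambda^n$. \emph{Transposing} \eqref{eq:brent} exchanges the roles of $(x,u,c)$ and $(y,v,b)$. Schemes related by these operations and by reordering the summands are called equivalent.

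One more operation will be important. Suppose that $m$ summands have the same~$a_\iota$. For $G\in\gl_m(\Lambda)$, we can multiply the $n\times m$-matrix of their $c_\iota$ by $G$ from the right, and the $m\times n$-matrix of their $b_\iota$ by $G^{-1}$ from the left. We call this \emph{mixing}. For an elementary matrix~$G$, it is a flip in the sense of \cite{km}.

Let $\Lambda$ be a local ring with infinite residue field, and suppose that no $A_\iota$ has residue zero. After applying a generic pair $(U,V)$ and rescaling, we have
\[
a_\iota=(x-p_\iota)(y-q_\iota)-\delta_\iota\qquad\text{with }\delta_\iota=-\det A_\iota.
\]
Such a scheme is called \emph{normalized}. A summand is \emph{central} if $A_\iota$ is invertible, and \emph{outer} otherwise. The zero set of a central $a_\iota$ is the graph of a M\"obius transformation.

It is known that Strassen's scheme can be built from three points on a projective line \citep{gm,cilo}. In our notation, if $t_1,t_2,t_3$ have invertible differences, then
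\begin{align*}
(x-u)(y-v)(\lambda-\mu)={}&(y-x)\cdot(\lambda-u)\cdot(v-\mu)\\
&+\sum_{(i,j,k)}\frac{(x-t_i)(y-t_j)\cdot(\lambda-t_j)(u-t_k)\cdot(\mu-t_i)(v-t_k)}{(t_i-t_j)(t_j-t_k)(t_k-t_i)},
\end{align*}
where $(i,j,k)$ runs through the permutations of $(1,2,3)$. To check this, note that the sum is the determinant of the coefficients of the three polynomials $(x-t)(\mu-t)$, $(y-t)(\lambda-t)$, $(u-t)(v-t)$ in~$t$, and expand. Identifying a column $c$ with $(\lambda,-1)c$ and a row $b$ with $b(1,\mu)^\top$ turns the identity into \eqref{eq:brent} for $n=2$.

Applying M\"obius transformations, we get a scheme with seven summands for any two triples $P=(p_1,p_2,p_3)$ and $Q=(q_1,q_2,q_3)$ of points with distinct residues. We call it the \emph{block} of $(P,Q)$. Its central $a_\iota$ describes the M\"obius transformation $g$ with $g(p_i)=q_i$, and we call the three pairs $(p_i,q_i)$ the \emph{diagonal pairs} of the block. Its outer summands have $a_\iota=(x-p_i)(y-q_j)$ with $i\neq j$, and we call these six pairs $(p_i,q_j)$ the \emph{vertices} of the block. Letting $s$ blocks act on disjoint pairs of coordinates gives an optimal scheme, their \emph{direct sum}.

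\section{Counting Invertible Factors}\label{sec:structure}

Consider a normalized scheme over an infinite field~$K$. Let $D=\diag(a_\iota(x,y))$, let $b(v)$ be the $r\times n$-matrix with rows~$b_\iota(v)$, and let $c(u)$ be the $n\times r$-matrix with columns~$c_\iota(u)$. Subscripts $x$ and $y$ denote partial derivatives.

Since $c(u)D_yb(0)=(x-u)I_n$, the map $K^r\to K^{2n}$ given by $c(0)$ and $\dot c$ is surjective. Its kernel $N$ therefore has dimension $r-2n$. By \eqref{eq:brent}, the columns of $\Phi=D\,b(y)$ belong to $N\otimes K[x,y]$. Hence
\[
\Psi(z_0,z_1,z_2)=(\Phi_xz_0+\Phi z_1,\ \Phi_yz_0+\Phi z_2)
\]
is a linear map from $K^{3n}$ to $N^2$ whose matrix has entries in $K[x,y]$. The next lemma is the argument of \cite{shitov26}, in the form given by \citet[Sect.~2]{yang}. It implies $3n\leq2(r-2n)$, which is the lower bound $r\geq 7n/2$.

\begin{lemma}\label{lem:shitov}
$\Psi$ is injective over $K(x,y)$.
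\end{lemma}

\begin{proof}
Suppose that both components vanish. Multiply the first by $D_yD^{-1}$ and the second by $D_xD^{-1}$, and subtract. This gives $D_x\dot bz_0+D_xb(y)z_2-D_yb(y)z_1=0$. Differentiating \eqref{eq:brent} shows that $c(x)D_x\dot b=-I_n$ and $c(x)D_xb(y)=c(x)D_yb(y)=0$. So $z_0=0$, and thus $b(y)z_1=b(y)z_2=0$. Now $\dot cD_yb(y)=-I_n$ gives $z_1=z_2=0$.
\end{proof}

From now on, $n=2s$ and $r=7s$. Then $\Psi$ is a square matrix of size~$6s$, and we can compare the degree of its determinant with the number of its roots.

Let $I_p$ be the set of outer indices with $p_\iota=p$, and let $I^q$ be the set of outer indices with $q_\iota=q$. We only consider values $p$ and $q$ for which these sets are nonempty. Define a space of rows and a space of columns by
\[
W_p=\{w: wc_\iota(p)=0\text{ for all }\iota\notin I_p\},\qquad
Z_q=\{z: b_\iota(q)z=0\text{ for all }\iota\notin I^q\},
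\]
and let $d_p=\dim W_p$. By transposition, every statement about $p$ and $W_p$ has a counterpart for $q$ and~$Z_q$.

\begin{theorem}\label{thm:structure}
Every normalized optimal scheme over $K$ has the following properties.
\begin{enumerate}
\item[(a)] Exactly $s$ summands are central. We give them the indices $j=1,\dots,s$.
\item[(b)] The rows $b_j(q_j),\dot b_j$ and the columns $c_j(p_j),-\delta_j\dot c_j$ $(j=1,\dots,s)$ are dual bases of~$K^n$. In particular, the central $b_j$ are determined by the central $a_j$ and~$c_j$.
\item[(c)] For every $p$ we have $|I_p|=2d_p$ and $d_p\leq s$. The $b_\iota(v)$ with $\iota\in I_p$ form a basis of $W_p+vW_p$, and $x=p$ is a root of $\det\Psi$ of multiplicity exactly~$d_p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r_1$ and $r_2$ be the numbers of outer and central summands. We regard $\det\Psi$ as a polynomial in $x$ over $K(y)$.

We first show that its degree is at most~$4s$. Write $\Phi=\Phi_0+x\Phi_1$ and substitute $z_0=z_0'-xz_1$, which does not change the determinant. The first component of $\Psi$ becomes $\Phi_1z_0'+\Phi_0z_1$. It is free of~$x$, and it is surjective by Lemma~\ref{lem:shitov}. Its kernel is the sum of an $s$-dimensional space of pairs $(z_0',z_1)$ and the $2s$-dimensional space of all~$z_2$. On these two spaces, the second component has degree at most $2$ and at most~$1$, respectively. So $\deg\det\Psi\leq 2s+2s$.

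Next we exhibit roots. The root of $a_\iota$ is $\zeta_\iota=p_\iota+\delta_\iota/(y-q_\iota)$. At $x=\zeta_\iota$ we have $(a_\iota)_y+\zeta_\iota'\,(a_\iota)_x=0$, where $\zeta_\iota'=d\zeta_\iota/dy$. Therefore
\begin{equation}\label{eq:functional}
m'_\iota+\zeta_\iota'\,m_\iota=0\qquad\text{for every $(m,m')$ in the image of }\Psi|_{x=\zeta_\iota}.
\end{equation}
Fix one of the roots~$\zeta$, let $I=\{\iota:\zeta_\iota=\zeta\}$, and let $e_\zeta$ be the dimension of the projection of $N$ to~$K^I$. By~\eqref{eq:functional}, $\Psi|_{x=\zeta}$ has corank at least~$e_\zeta$. So $\zeta$ is a root of $\det\Psi$ of multiplicity at least~$e_\zeta$.

The number $|I|-e_\zeta$ is the dimension of the space of vectors $\gamma\in N^\perp$ supported on~$I$. Every $\gamma\in N^\perp$ has the form $\gamma_\iota=wc_\iota(0)+w'\dot c_\iota$ for unique rows $w,w'$, and \eqref{eq:brent} gives
\[
\sum_\iota\gamma_\iota a_\iota(x,y)b_\iota(v)=(y-v)(xw-w').
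\]
If $\gamma$ is supported on~$I$, then setting $x=\zeta$ yields $w'=\zeta w$. If $I$ consists of central indices, then $\zeta\notin K$, so $\gamma=0$ and $e_\zeta=|I|$. Otherwise $\zeta=p$ and $I=I_p$. In this case $\gamma_\iota=wc_\iota(p)$ with $w\in W_p$, so $e_p=|I_p|-d_p$. Dividing by $x-p$ gives
\begin{equation}\label{eq:row}
\sum_{\iota\in I_p}\bigl(wc_\iota(p)\bigr)(y-q_\iota)\,b_\iota(v)=(y-v)\,w\qquad(w\in W_p).
\end{equation}
Thus the span of these $b_\iota(v)$ contains $W_p+vW_p$. It follows that $|I_p|\geq2d_p$ and $e_p\geq|I_p|/2$. Altogether,
\begin{equation}\label{eq:count}
4s\geq\deg\det\Psi\geq\sum_\zeta e_\zeta\geq r_2+\tfrac12r_1.
\end{equation}
Since $r_1+r_2=7s$, this means $r_2\leq s$.

The opposite inequality is the inner rank bound of \cite{friedman}. Let $\mathcal C$ be the space of columns, and $\mathcal R$ the space of rows, whose entries have degree at most one in each of $u,y$ and of $x,v$, respectively. Both have dimension~$8s$. In $\mathcal C\otimes\mathcal R$, equation \eqref{eq:brent} reads
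\begin{equation}\label{eq:inner}
\sum_\iota(y-q_\iota)c_\iota(u)\otimes(x-p_\iota)b_\iota(v)-\sum_{j\text{ central}}\delta_jc_j(u)\otimes b_j(v)=(x-u)(y-v)I_n.
\end{equation}
The coefficient matrix of the right side is invertible, so $r_1+2r_2\geq8s$ and $r_2\geq s$. This proves~(a).

The left side of \eqref{eq:inner} now has exactly $8s$ terms. Its left and right factors are therefore bases of $\mathcal C$ and~$\mathcal R$. They are dual for the pairing defined by the inverse of the coefficient matrix, which is
\[
\bigl\langle(x-p)f(v),\,(y-q)h(u)\bigr\rangle=f(q)h(p).
\]
For central $j$ and $k$, this formula and its derivatives in $p$ and $q$ show that $\dot b_jc_k(p_j)=b_j(q_k)\dot c_k=0$. They also show that $b_j(q_k)c_k(p_j)$ and $-\delta_k\dot b_j\dot c_k$ are both $1$ if $j=k$ and both $0$ otherwise. In particular $b_j(v)c_k(u)=0$ for $j\neq k$, and (b) follows.

By~(b), the $s$ columns $c_j(p)$ are independent, so $d_p\leq s$. The rest of (c) holds because all inequalities in \eqref{eq:count} are equalities.
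\end{proof}

\section{Counting Parameters}\label{sec:dim}

Theorem~\ref{thm:structure} tells us which data we need to choose in order to specify an optimal scheme. Counting these data gives a sharp bound.

\begin{theorem}\label{thm:dim}
Over an algebraically closed field, the solution set of the Brent equations for $n=2s$ and $r=7s$ has dimension $10s^2+7s+6$.
\end{theorem}

\begin{proof}
For the lower bound, take the direct sum of $s$ copies of one block. Mix each of the seven groups of summands by an element of~$\gl_s$, rescale every $a_\iota$ against~$b_\iota$, and apply a triple $(U,V,W)$. This involves $7s^2+7s+8+4s^2$ parameters.

The resulting scheme determines $U$ and $V$ up to scalars, because a M\"obius transformation is determined by the images of three points. The sum of the central summands is not affected by mixing or rescaling, and the matrices $c(u)b(v)$ of the central summand of a block span $K^{2\times2}$. So the scheme determines $W$ up to the centralizer of $K^{2\times2}\otimes I_s$, which has dimension~$s^2$. Once $(U,V,W)$ is fixed, all other parameters are determined. The fibers thus have dimension at most $s^2+2$, and the image has dimension at least $10s^2+7s+6$.

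For the upper bound, rescaling accounts for $14s$ dimensions. It suffices to show that the normalized schemes modulo rescaling have dimension at most $10s^2-7s+6$. There are finitely many possibilities for the set of central indices and for the partitions into the sets $I_p$ and~$I^q$, so we may fix them. Let $\alpha$ and $\beta$ be the numbers of values $p$ and~$q$. By transposition we may assume $\beta\leq\alpha$. Consider the following data.
\begin{itemize}
\item The central $c_j$ up to scalars. These are $s(4s-1)$ parameters.
\item The values $p$ and~$q$. These are $\alpha+\beta\leq2\alpha$ parameters.
\item For every~$p$, the subspace $W_p$ of the $s$-dimensional annihilator of the $c_j(p)$. These are $d_p(s-d_p)$ parameters.
\item For every~$p$, the linear forms $\varphi_\iota(w)=wc_\iota(p)$ on~$W_p$ $(\iota\in I_p)$ up to scalars. These are $2d_p(d_p-1)$ parameters.
\end{itemize}
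By \eqref{eq:row}, the coordinates of $w+vw'\in W_p+vW_p$ in the basis $(b_\iota)_{\iota\in I_p}$ are $\varphi_\iota(w+q_\iota w')$. So the $\varphi_\iota$ are indeed nonzero, and the data determine all outer products $a_\iota b_\iota$ up to scalars. We have $\sum_pd_p=3s$, and $d+2/d\leq s+2/s$ for all integers $1\leq d\leq s$. The total number of parameters is therefore at most
\[
7s^2-7s+\sum_p(d_p^2+2)\leq7s^2-7s+3(s^2+2)=10s^2-7s+6.
\]

It remains to show that only finitely many schemes, modulo rescaling, share the same data. A list of products $a_\iota b_\iota$ can be completed to a scheme if and only if its span $\Sigma$ contains $L=\{(y-v)(xw-w'):w,w'\in K^{1\times n}\}$. In an optimal scheme the products are independent, so they determine the~$c_\iota$. Multiplying the coefficient of $u$ in \eqref{eq:brent} by $\dot b_j$ gives an element of $L$ whose expansion involves $a_jb_j$ and no other central product. Hence $\Sigma$ is spanned by $L$ and the outer products, and so it is determined by the data.

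Let $a'b'\in\Sigma$ be a nonzero product whose first factor is invertible. Its expansion cannot involve an outer product. Otherwise we could exchange the two and get an optimal scheme with $s+1$ central summands. So $a'b'$ is a combination of the central products. As the $b_j$ are independent, $a'$ is a multiple of some~$a_j$. This leaves finitely many choices for the central~$a_j$, and by Theorem~\ref{thm:structure}(b), each choice determines the~$b_j$.
\end{proof}

An equivalence class has dimension at most $4s^2+14s+5$. A component of maximal dimension thus has at least $(6s-1)(s-1)$ parameters that cannot be removed by equivalence. This number is zero for $s=1$, in agreement with de Groote's theorem.

\section{Tying Summands Together}\label{sec:tying}

Let $K$ be an infinite field. A \emph{test ring} is an Artinian local ring $\Lambda$ with maximal ideal $\mm$ and residue field~$K$. A \emph{lift} of a scheme $S$ over $K$ is a scheme over a test ring which reduces to $S$ modulo~$\mm$. If $S$ is normalized, we always rescale its lifts so that they are normalized too.

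The blocks of a direct sum can be lifted independently of each other, even if they have points in common. Our aim is to prevent this by mixing. Let $S$ be a normalized optimal scheme. We call $p$ \emph{tied} if the only diagonal matrices preserving the space
\[
\bigl\{(wc_\iota(p))_{\iota\in I_p}:w\in W_p\bigr\}\subseteq K^{I_p}
\]
are the scalar ones. It is equivalent to ask this for the annihilator of the space, which is the projection of~$N$. Tied values $q$ are defined by transposition, and $S$ is tied if all its $p$ and $q$ are. Below, the sets $I_p$ and $I^q$ always refer to~$S$.

\begin{lemma}\label{lem:lift}
Consider a lift of a tied scheme $S$ to a test ring~$\Lambda$. Then all values $p,q$ have lifts $\tilde p,\tilde q\in\Lambda$ such that $a_\iota=(x-\tilde p)(y-\tilde q)$ for $\iota\in I_p\cap I^q$. The module
\[
\tilde W_p=\{w\in\Lambda^{1\times n}:wc_\iota(\tilde p)=0\text{ for all }\iota\notin I_p\}
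\]
is a free direct summand that reduces to~$W_p$, and likewise for $\tilde Z_q$. The identity \eqref{eq:row}, the duality of the bases in~\eqref{eq:inner}, and Theorem~\ref{thm:structure}(b) hold over~$\Lambda$.
\end{lemma}

\begin{proof}
Let $F$ be the localization of $\Lambda[y]$ at $\mm[y]$. It is an Artinian local ring that contains $\Lambda[y]$ and has residue field $K(y)$. Define $N$, $\Psi$, and $\zeta_\iota\in F$ for the lift as before. Then $N$ is a free direct summand of $\Lambda^r$ of rank~$3s$. Fix $p$ and consider the map
\[
(N\otimes F[x])^2\to F^{I_p},\qquad(m,m')\mapsto\bigl(m'_\iota(\zeta_\iota)+\zeta'_\iota\,m_\iota(\zeta_\iota)\bigr)_{\iota\in I_p}.
\]
It is $F[x]$-linear if $x$ acts on the right side as $\diag(\zeta_\iota)$. So its image $M$ is preserved by $\diag(\zeta_\iota)$.

As in~\eqref{eq:functional}, the map vanishes on the image of~$\Psi$. If $\hat p\in\Lambda$ is any lift of~$p$, then all $\zeta_\iota-\hat p$ with $\iota\in I_p$ are nilpotent. Hence $M$ is a quotient of $\operatorname{coker}\Psi$ modulo some power of $x-\hat p$. Modulo~$\mm$, the latter module has dimension at most $d_p$ over $K(y)$, by Theorem~\ref{thm:structure}(c). By Nakayama's lemma, $M$ is generated by $d_p$ elements over~$F$.

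On the other hand, $M$ contains the projection $N_p$ of $N$ to $\Lambda^{I_p}$, whose image in $K^{I_p}$ has dimension~$d_p$. So $N_p$ contains a free direct summand $M_0$ of $\Lambda^{I_p}$ of rank~$d_p$. Comparing lengths gives $M=M_0\otimes F$, and hence $N_p=M_0$.

The condition that a diagonal matrix preserves $M$ and has first entry zero is a homogeneous linear system over~$F$. Since $p$ is tied, its reduction has only the trivial solution, and so has the system itself. Therefore all $\zeta_\iota$ with $\iota\in I_p$ are equal. By~\eqref{eq:row} for~$S$, the residues of the $q_\iota$ with $\iota\in I_p$ are not all equal. So for every $\iota\in I_p$ there is a $\kappa\in I_p$ such that $q_\iota-q_\kappa$ is a unit. Clearing denominators in $\zeta_\iota=\zeta_\kappa$ and setting $y=q_\iota$ gives $\delta_\iota=0$. It follows that all $p_\iota$ with $\iota\in I_p$ have a common value~$\tilde p$.

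The annihilator of $N_p$ is a free direct summand of $\Lambda^{I_p}$ of rank~$d_p$. The calculation leading to \eqref{eq:row} identifies it with $\tilde W_p$ and proves \eqref{eq:row} over~$\Lambda$. The statements about $q$ follow by transposition. Finally, since all outer $\delta_\iota$ vanish, \eqref{eq:inner} holds over $\Lambda$ with $8s$ terms. The duality and Theorem~\ref{thm:structure}(b) follow as before.
\end{proof}

Now let $S$ be obtained by mixing from a direct sum of blocks $(P_j,Q_j)$, $j=1,\dots,s$. Let $J_p$ be the set of blocks with $p\in P_j$, let $J^q$ be the set of blocks with $q\in Q_j$, and let $J_{pq}$ be the set of blocks having $(p,q)$ as a vertex. Mixing does not change the spaces $W_p$ and~$Z_q$. So $W_p$ has a basis consisting of one row $w_j$ for each $j\in J_p$, supported on the two coordinates of block~$j$.

For the outer summands we only use \emph{bipartite mixing}. At a vertex $(p,q)$, each block in $J_{pq}$ is declared either left or right. We mix with the matrix $I+T$, where $T_{jk}=1$ if $j$ is left and $k$ is right, and $T_{jk}=0$ otherwise. Two blocks in $J_p$ are \emph{linked at~$p$} if they share exactly one vertex with first coordinate~$p$ and are on opposite sides at this vertex.

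\begin{lemma}\label{lem:tied}
If the links at $p$ connect all blocks in~$J_p$, then $p$ is tied. The same holds for~$q$.
\end{lemma}

\begin{proof}
Suppose that $\diag(\varepsilon_\iota)$ preserves the space in the definition. Let $E$ be the matrix of the induced endomorphism of $W_p$ in the basis~$(w_j)$. Fix a vertex $(p,q)$, index its summands by~$J_{pq}$, and let $\Delta$ be the corresponding part of $\diag(\varepsilon_\iota)$.

Before mixing, the matrix $\Gamma=(w_jc_k(p))_{j\in J_p,k\in J_{pq}}$ of these summands has nonzero entries exactly at the positions $j=k$. After mixing it becomes $\Gamma(I+T)$. Since $T^2=T\Delta T=0$, we get
\[
E\,\Gamma=\Gamma(I+T)\Delta(I-T)=\Gamma(\Delta+T\Delta-\Delta T).
\]
This has three consequences. First, $E_{jj}=\Delta_{jj}$ for $j\in J_{pq}$. Second, $E_{jk}=0$ if $k\in J_{pq}$ and $j\notin J_{pq}$. Third, if $j$ is left and $k$ is right, then $E_{jk}$ equals $E_{kk}-E_{jj}$ times a nonzero scalar.

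If such $j$ and $k$ are linked, then the other vertex of $k$ with first coordinate $p$ is not a vertex of~$j$. So $E_{jk}=0$ and $E_{jj}=E_{kk}$. By connectedness, all $\varepsilon_\iota$ are equal. Transposition replaces $I+T$ by $I-T^\top$, to which the same argument applies.
\end{proof}

Suppose that $S$ is tied, and consider a lift. Let $G\in\gl_s(K)$ be the matrix by which the central summands of $S$ were mixed, and choose a lift $\tilde G$ of~$G$. Using the central summands of the lifted scheme, put
\[
\eta(w)=(w\dot c_1,\dots,w\dot c_s)\,\tilde G^{-1},\quad
H=\tilde G\diag(a_1,\dots,a_s)\,\tilde G^{-1},\quad
\theta(z)=\tilde G\,(\dot b_1z,\dots,\dot b_sz)^\top.
\]
For $w\in\tilde W_p$ and $z\in\tilde Z_q$ we have
\begin{equation}\label{eq:key}
\eta(w)\,H(\tilde p,\tilde q)\,\theta(z)=wz=\sum_{\iota\in I_p\cap I^q}\bigl(wc_\iota(\tilde p)\bigr)\bigl(b_\iota(\tilde q)z\bigr).
\end{equation}
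For the first equality, insert $I_n=\sum_j\bigl(c_j(p_j)b_j(q_j)-\delta_j\dot c_j\dot b_j\bigr)$ between $w$ and~$z$, and use $wc_j(p_j)=(p_j-\tilde p)w\dot c_j$ and $b_j(q_j)z=(q_j-\tilde q)\dot b_jz$. For the second, take the coefficient of $y$ in~\eqref{eq:row}, set $v=\tilde q$, and multiply by~$z$.

Modulo~$\mm$, the maps $\eta$ and $\theta$ are those of the unmixed direct sum. Hence $\tilde W_p$ has a unique basis $(w_j^p)_{j\in J_p}$ such that $\eta(w^p_j)$ agrees with the $j$th unit vector at all positions in~$J_p$. The other entries of $\eta(w_j^p)$ lie in~$\mm$, and $w_j^p$ reduces to a multiple of~$w_j$. In the same way we get a basis $(z_k^q)_{k\in J^q}$ of~$\tilde Z_q$. The matrix $H$ reduces to the diagonal matrix of the central polynomials of~$S$.

\section{Obstructing the Lift over Finite Fields}\label{sec:finite}

For a finite field $\set F$ of characteristic~$\ell$, the first step of Hensel lifting asks for a scheme over the ring $\mathrm W_2(\set F)$ of Witt vectors of length two. This is the Galois ring of characteristic $\ell^2$ with residue field~$\set F$. For a prime field it is $\set Z/\ell^2\set Z$.

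\begin{theorem}\label{thm:finite}
Over every finite field $\set F$ with more than two elements, there is an optimal scheme which is not the reduction of any scheme over $\mathrm W_2(\set F)$. In particular, for every odd prime~$\ell$, some optimal scheme modulo $\ell$ does not lift to the integers.
\end{theorem}

\begin{proof}
For every $g\in\pgl_2(\set F)$ and every set $P$ of three points of $\set P^1(\set F)$, take a left and a right copy of the block $(P,gP)$. For every~$g$, take one further copy of one of its blocks, and call it the middle block. Form the direct sum, rescaled so that proportional $a_\iota$ are equal. Apply bipartite mixing at every vertex, counting the middle blocks as left. For every~$g$, order its central summands as left, middle, right, and mix them with
\[
\begin{pmatrix}I&\mathbf1&0\\0&1&\mathbf1^\top\\0&0&I\end{pmatrix},
\]
where $\mathbf1$ is a column of ones. Call the result~$S$, and suppose that it lifts. Extending scalars gives a lift to $\Lambda=\mathrm W_2(\overline{\set F})$, in which $\mm=\ell\Lambda$ and $\mm^2=0$. After a change of coordinates on both projective lines, we may assume that $S$ and its lift are normalized.

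We check that $S$ is tied. A block in $J_p$ has two vertices $(p,q)$ and $(p,q')$. Every two-element set $\{q,q'\}\subseteq\set P^1(\set F)$ arises from a left block and from a right block. A left and a right block are linked if their sets have exactly one common element. This intersection graph of two-element sets is connected and contains a triangle, so the links connect~$J_p$. The same holds for~$q$, and Lemma~\ref{lem:tied} applies.

Fix $g$ and~$p$, and let $q=g(p)$. Let $j$ and $k$ be the left and the right copy of a block $(P,gP)$ with $p\in P$, and let $m$ be the middle block of~$g$. Choose for $\tilde G$ the same matrix of zeros and ones as~$G$. Then $H_{jj}=a_j$ and $H_{jk}=a_j-a_m$.

Apply \eqref{eq:key} to $w_j^p$ and to $z_j^q$ or~$z_k^q$. As $(p,q)$ is a vertex of neither $j$ nor~$k$, both factors of every term on the right lie in~$\mm$. So the right side is zero. As $(p,q)$ is a diagonal pair of both blocks, the rows and columns $j$ and $k$ of $H(\tilde p,\tilde q)$ vanish modulo~$\mm$. So the left side is $H_{jj}(\tilde p,\tilde q)$ or $H_{jk}(\tilde p,\tilde q)$, respectively. It follows that $a_m(\tilde p,\tilde q)=0$.

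Thus $a_m$ defines a lift of $g$ which maps $\tilde p$ to $\tilde q$ whenever $g(p)=q$. Compose it with the inverse of the lift obtained for the identity. This gives a lift $\hat g$ of $g$ which permutes the points $\tilde p$ in the same way as $g$ permutes the points~$p$. A M\"obius transformation over $\Lambda$ is determined by its values at three points with distinct residues, so $g\mapsto\hat g$ is a group homomorphism.

Choose a coordinate that reduces to the original one and in which the lift of $\infty$ is~$\infty$. A translation by $\beta\in\set F\setminus\{0\}$ then lifts to a map $t\mapsto\varepsilon t+\hat\beta$ of order~$\ell$, where $\varepsilon\in1+\mm$ and $\hat\beta$ is a unit. Hence $1+\varepsilon+\dots+\varepsilon^{\ell-1}=0$. If $\ell$ is odd, this sum equals $\ell\neq0$, a contradiction. If $\ell=2$, then $\varepsilon=-1$. As $\set F$ has two different nonzero elements $\beta,\beta'$, the maps $t\mapsto\hat\beta-t$ and $t\mapsto\hat\beta'-t$ must commute. This means $2(\hat\beta-\hat\beta')=0$, which is false because $\hat\beta-\hat\beta'$ is a unit.
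\end{proof}

\section{Encoding Polynomial Systems}\label{sec:murphy}

In the previous section it was enough to find one condition that every lift must satisfy. Now we want to prescribe the lifts exactly.

Let $X$ and $Y$ be objects over $K$ for which lifts to test rings are defined, for example schemes or solutions of polynomial systems. Consider a map from the lifts of $X$ to the lifts of $Y$ which is compatible with homomorphisms of test rings. It is called \emph{smooth} if the following holds for every surjection $\Lambda'\to\Lambda$ of test rings. If $\tilde X$ is a lift over~$\Lambda$, and $Y'$ is a lift over $\Lambda'$ that reduces to the image of~$\tilde X$, then some lift $X'$ over $\Lambda'$ reduces to $\tilde X$ and has image~$Y'$.

Compositions of smooth maps are smooth, and the case $\Lambda=K$ shows that smooth maps are surjective. For solutions of polynomial systems over an algebraically closed field, smoothness implies that the completed local ring at $X$ is a power series ring over the one at $Y$ \citep[Prop.~2.5]{schlessinger}. Here the rings are taken over $K$ in characteristic zero and over the Witt ring of $K$ otherwise. In this sense, $X$ and $Y$ have the same singularity.

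\begin{theorem}\label{thm:murphy}
Let $K$ be an infinite field, and let $\xi\in K^d$ be a common zero of $f_1,\dots,f_m\in\set Z[X_1,\dots,X_d]$. Then for some $s$ there are an optimal scheme $S$ over $K$ and a smooth map from the lifts of $S$ to the lifts of $\xi$ as a common zero of $f_1,\dots,f_m$. In particular, $S$ lifts to a test ring if and only if $\xi$ does.
\end{theorem}

The proof passes through an intermediate object. A \emph{configuration} is a finite bipartite graph without multiple edges or isolated nodes, whose two classes of nodes are sets $\mathcal P,\mathcal Q\subseteq K$. Each edge $(p,q)$ is labeled by a M\"obius transformation $g$ with $g(p)=q$ and $g(\infty)\neq\infty$, its \emph{color}. A lift of a configuration consists of a lift of every node and one lift of every color, such that all equations $g(p)=q$ remain true. Theorem~\ref{thm:murphy} follows by composing the maps of the next two lemmas.

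\begin{lemma}\label{lem:staudt}
There is a configuration with a smooth map from its lifts to the lifts of~$\xi$.
\end{lemma}

\begin{proof}
We may assume that $d\geq1$, that no $f_i$ is zero, and, after shifting variables by~$1$ where necessary, that all $\xi_i\neq0$. Introduce new variables $t_i$ and put $t_i'=t_i+X_i$. We first make a list of quantities which are distinct and are related only by sums and products.

The list contains $\infty$, $0$, and all monomials in $t,t'$ of degree at most $\max(2,\deg f_1,\dots,\deg f_m)$. For every monomial of degree at least two, we record one relation that writes it as a product of two nonconstant monomials.

For each polynomial $f$ of the system, expand $f(t'-t)=\sum_{\nu=1}^e\pm M_\nu$ with monomials~$M_\nu$, allowing repetitions. Add new variables $\tau_0,\dots,\tau_e$ to the list. Starting from $\sigma_0=\tau_0$ and $\rho_e=\tau_e$, add the quantities defined by the relations
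\[
\sigma_\nu'=\sigma_{\nu-1}\pm M_\nu,\quad\sigma_\nu=\sigma'_\nu+\tau_\nu\quad(1\leq\nu\leq e),\qquad
\rho_\nu=\tau_\nu+\rho_{\nu+1}\quad(1\leq\nu<e).
\]
Finally, record the relation $\sigma_e=\tau_0+\rho_1$. Given the others, it is equivalent to $f(t'-t)=0$.

For $X=\xi$, the finite quantities are distinct polynomials in $t$ and~$\tau$. Indeed, the monomials are distinct by unique factorization, because $\xi_i\neq0$. The other quantities are distinguished by the variables $\tau_\nu$ they contain, except for $\sigma_{\nu-1}$ and~$\sigma'_\nu$, which differ by $\pm M_\nu\neq0$. Since $K$ is infinite, we can choose values for $t$ and $\tau$ that keep them distinct.

Every relation has the form $\gamma=\alpha\beta$ or $\gamma=\alpha+\beta$. Over $K$ and over test rings, these say that some M\"obius transformation maps
\[
(\infty,0,1,\alpha)\mapsto(\infty,0,\beta,\gamma)\qquad\text{or}\qquad(\infty,0,\alpha,\gamma)\mapsto(\infty,\gamma,\beta,0),
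\]
respectively. Each of these quadruples consists of distinct points, and the conditions do not depend on the coordinate. Move all points of the list into $K$ by a M\"obius transformation. A lift of the points which satisfies all conditions is then the same as a lift of the solution $\xi$ together with arbitrary lifts of $t$, of~$\tau$, and of the three points representing $\infty,0,1$. The lift of $\xi_i=t_i'-t_i$ is recovered as a difference of two cross ratios.

Put these points into~$\mathcal P$. For every condition $(\alpha_1,\dots,\alpha_4)\mapsto(\beta_1,\dots,\beta_4)$, choose generic M\"obius transformations $g_1,g_2,g_3$. For $i=1,\dots,4$, add $q_i=g_1(\alpha_i)$ to~$\mathcal Q$, add $p_i=g_2^{-1}(q_i)$ to~$\mathcal P$, and add $q_i'=g_3(p_i)$ to~$\mathcal Q$. Let $g_4$ be the transformation with $g_4(\beta_i)=q_i'$ for all~$i$. Add the edges $(\alpha_i,q_i)$, $(p_i,q_i)$, $(p_i,q_i')$, $(\beta_i,q_i')$ with colors $g_1,g_2,g_3,g_4$, respectively.

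By genericity, the new points are finite and differ from each other and from the old ones, and the colors are distinct and do not fix~$\infty$. So we have a configuration. In a lift, the lifts of $g_1,g_2,g_3$ are arbitrary and determine the lifts of the new points. A suitable lift of $g_4$ exists if and only if the condition holds, and then it is unique. Thus a lift of the configuration is a lift of $\xi$ together with freely chosen data, and the map that forgets these data is smooth.
\end{proof}

We turn a configuration into a scheme by using one block for each edge.

\medskip\noindent
\emph{Input:} A configuration over~$K$.\\
\emph{Output:} An optimal scheme~$S$ over~$K$, with $s$ equal to the number of edges.
\begin{enumerate}
\item Choose a generic point $p^*\in K$ for every $p\in\mathcal P$, and a generic point $q^*\in K$ for every $q\in\mathcal Q$.
\item For every edge $(p,q)$ with color~$g$, take the normalized block of
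\[
P=\bigl(p,\ q^*,\ g^{-1}(p^*)\bigr),\qquad Q=\bigl(q,\ g(q^*),\ p^*\bigr).
\]
Form the direct sum of these blocks.
\item At every vertex $(p,p^*)$ and $(q^*,q)$, apply bipartite mixing with one block on the left and all others on the right.
\item For every color, mix its central summands in the same way. Return the result.
\end{enumerate}

Edges with a common node have different colors. By genericity, the blocks therefore intersect as follows. If two edges have no common node, then their triples $P$ are disjoint, and so are their triples~$Q$. If they have a common node, then their triples $P$ share exactly one point~$p_0$, their triples $Q$ share exactly one point~$q_0$, and $(p_0,q_0)$ is a common vertex, mixed in step~3. The third point of $P$ belongs to no other block, and we call it the \emph{private point} of the block. By Lemma~\ref{lem:tied}, $S$ is tied.

\begin{lemma}\label{lem:scheme}
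There is a smooth map from the lifts of $S$ to the lifts of the configuration.
\end{lemma}

\begin{proof}
Consider a lift of $S$ to~$\Lambda$, with the notation of Section~\ref{sec:tying}. We choose $\tilde G$ as follows. For a block $j$ with private point~$p$, take a generator $w$ of $\tilde W_p$ such that $(w\dot c_k)_k$ reduces to the $j$th row of~$G$. Put $\tilde G_{jk}=w\dot c_k$ if $k$ has the same color as~$j$, and $\tilde G_{jk}=0$ otherwise. Then $H_{jk}=0$ if $j$ and $k$ have different colors. Moreover, for the private point $p$ of~$j$, the entry $\eta(w_j^p)_k$ vanishes for all $k\neq j$ of the same color as~$j$.

Let $\ideal\subseteq\mm$ be the ideal generated by the entries $\eta(w_j^p)_k$, the entries $\theta(z_k^q)_j$, and the coefficients of~$H_{jk}$, for all $j\neq k$, $p\in P_j$, and $q\in Q_k$. It measures how far the lift is from splitting into blocks. We will show that $\ideal=0$.

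\smallskip\emph{Linear equations.} For given $p$ and~$q$, consider the matrix $Y=(w_j^pz_k^q)_{j\in J_p,k\in J^q}$, and write $J=J_{pq}$. By the first equality in~\eqref{eq:key}, we have $Y_{jk}\in\ideal$ for $j\neq k$. By the second, $Y$ is a product of two matrices with inner dimension~$|J|$. Their square submatrices indexed by $J$ are invertible, because they are invertible modulo~$\mm$. Therefore
\begin{equation}\label{eq:schur}
Y_{jk}=Y_{j,J}\,(Y_{J,J})^{-1}\,Y_{J,k}\in\ideal^2\qquad\text{for }j,k\notin J_{pq}.
\end{equation}
If $J$ is empty, this means $Y_{jk}=0$.

Fix $j\neq k$. Let $\eta_p$, $\theta_q$, and $h$ be the classes of $\eta(w_j^p)_k$, $\theta(z_k^q)_j$, and $H_{jk}$ modulo~$\mm\ideal$, and let $\bar a_j,\bar a_k$ be the central polynomials of the two blocks over~$K$. By \eqref{eq:key} and~\eqref{eq:schur}, in the $K$-vector space $\ideal/\mm\ideal$ we have
\begin{equation}\label{eq:linear}
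\bar a_k(p,q)\,\eta_p+\bar a_j(p,q)\,\theta_q+h(p,q)=0
\end{equation}
for every $(p,q)\in P_j\times Q_k$ which is a vertex of neither block. Here $\bar a_k(p,q)\neq0$ if $p\notin P_k$, and $\bar a_j(p,q)\neq0$ if $q\notin Q_j$.

\smallskip\emph{Edges with a common node.} Let $(p_0,q_0)$ be the common vertex. The colors differ, so $h=0$. By the choice of the bases, $\eta_{p_0}=\theta_{q_0}=0$. Let $(p_0,q_1)$ be the diagonal pair of block $k$ with first coordinate~$p_0$. Then $q_1\notin Q_j$, so \eqref{eq:linear} applies and gives $\theta_{q_1}=0$. The four equations with $p\neq p_0$ and $q\neq q_0$ now give $\eta_p=0$ and $\theta_q=0$ for all $p$ and~$q$.

\smallskip\emph{Edges without a common node.} Here \eqref{eq:linear} holds for all nine pairs, and all its coefficients are nonzero. For distinct $q,q'\in Q_k$, eliminating $\eta_p$ shows that
\[
\bigl(\bar a_j(x,q)\theta_q+h(x,q)\bigr)\bar a_k(x,q')-\bigl(\bar a_j(x,q')\theta_{q'}+h(x,q')\bigr)\bar a_k(x,q)
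\]
vanishes at the three points of~$P_j$. It has degree at most two in~$x$, so it is zero. Evaluating it at the root of $\bar a_k(x,q)$ gives
\[
\bar a_j(p',q)\,\theta_q+h(p',q)=0\qquad\text{for every diagonal pair $(p',q)$ of block }k.
\]

If the colors differ, then $h=0$, and $\bar a_j$ is nonzero at one of these three pairs. So some $\theta_q$ vanishes, and by \eqref{eq:linear} all $\eta_p$ and $\theta_q$ vanish.

If the colors agree, then $h$ vanishes at all three pairs, so it is a multiple of~$\bar a_k$. The coefficient of $xy$ in $H$ is the identity matrix, so $h$ has no term~$xy$. Hence $h=0$. We also have $\eta_p=0$ for the private point $p$ of~$j$. Again all $\eta_p$ and $\theta_q$ vanish.

\smallskip\emph{The map.} We have shown that $\ideal=\mm\ideal$, and so $\ideal=0$. In particular $H$ is diagonal, and $H_{jj}\tilde G_{jk}=\tilde G_{jk}a_k$. The entry $\tilde G_{jk}$ is a unit if $j$ is the left block of a color and $k$ is any block of that color. So all central $a_k$ of one color are equal, and $H=\diag(a_k)$. Their common value defines a lift of the color.

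If $(p,q)$ is a diagonal pair of block~$j$, then \eqref{eq:key} and \eqref{eq:schur} give $a_j(\tilde p,\tilde q)=Y_{jj}=0$. Every edge is a diagonal pair of its block. So the lifted colors, together with the points $\tilde p$ and $\tilde q$ for $p\in\mathcal P$ and $q\in\mathcal Q$, form a lift of the configuration. It is read off from the~$a_\iota$, so this map is compatible with homomorphisms.

\smallskip\emph{Smoothness.} We claim that the lift of $S$ arises from the direct sum $S'$ of the blocks $(\tilde P_j,\tilde Q_j)$ by mixing, rescaling, and a change of basis in~$\Lambda^n$.

Mix the central summands of the lift with~$\tilde G^{-1}$. This is allowed because the $a_j$ of each color agree. The two schemes have the same central~$a_j$, since these are determined by the diagonal pairs. By Theorem~\ref{thm:structure}(b), after a change of basis they also have the same central $c_j$ and~$b_j$. In both schemes, $\tilde W_p$ now consists of the rows $w$ with $wc_j(\tilde p)=0$ for all~$j$ and $w\dot c_j=0$ for $j\notin J_p$. For the lift this is because $\ideal=0$, and for $S'$ it holds block by block. The modules $\tilde Z_q$ agree for the same reason.

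For either scheme, consider the basis of $\mathcal R$ in~\eqref{eq:inner}. Let $\Pi(I)$ be the projection onto the basis elements belonging to a set $I$ of outer indices, along all the others. By~\eqref{eq:row}, the image of $\Pi(I_p)$ is $(x-\tilde p)(\tilde W_p+v\tilde W_p)$. Its kernel is spanned by the other modules of this form and by the central basis elements. So $\Pi(I_p)$ is the same for both schemes. The same argument in the dual module $\mathcal C$ applies to~$\Pi(I^q)$. Hence the product $\Pi(I_p\cap I^q)$ is also the same for both schemes.

At every vertex, the two families $(b_\iota)$ are therefore bases of the same module, and the two families $(c_\iota)$ are the corresponding dual bases of one and the same dual module. So they differ by mixing, and the claim follows.

Now let $\Lambda'\to\Lambda$ be surjective, and suppose that the lift of the configuration has been extended to~$\Lambda'$. Extend the lifts of the points $p^*$ and $q^*$ arbitrarily. Step~2 then defines blocks over $\Lambda'$ which reduce to those of~$S'$. Extend the mixing matrices, the scalars, and the change of basis arbitrarily as well. This gives a scheme over $\Lambda'$ with the required reduction and the required image.
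\end{proof}

This completes the proof of Theorem~\ref{thm:murphy}. Here are three special cases.

\begin{corollary}
\begin{enumerate}
\item[(a)] For every prime $\ell$ and every $e\geq1$, there is an optimal scheme over $\overline{\set F}_\ell$ which lifts to a test ring if and only if $\ell^e=0$ in this ring.
\item[(b)] For every algebraic number $\alpha\in\set C$ there is, for some~$s$, a nonempty Zariski open set of optimal schemes over~$\set C$ none of which is equivalent to a scheme over a subfield not containing~$\alpha$.
\item[(c)] For some~$s$, the ideal generated over $\set C$ by the Brent equations for $n=2s$ and $r=7s$ is not radical.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take the constant polynomial~$\ell^e$. For (c), take $X^2$ and $\xi=0$. The completed local ring at $S$ then has nilpotent elements, which is impossible for a radical ideal.

For (b), take $\xi=\alpha$ and an irreducible $f\in\set Z[X]$ with $f(\alpha)=0$. The smooth map is given by a difference $\varphi$ of two cross ratios of outer values~$p_\iota$. This is a regular function near~$S$. Let $\mathcal O$ be the local ring at~$S$. Using the quotients of $\mathcal O$ by the powers of its maximal ideal as test rings, we find that $f(\varphi)=0$ in~$\mathcal O$. As $\alpha$ is a simple root, $\varphi=\alpha$ on a Zariski neighborhood of~$S$. By Theorem~\ref{thm:structure}(a), the outer summands remain outer near~$S$. The cross ratios of their values $p_\iota$ belong to every field over which an equivalent scheme is defined, and so does~$\alpha$.
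\end{proof}

\section{Concluding Remarks}

De Groote's theorem suggests that optimal schemes form a simple set. We have seen that this fails as badly as possible when the second matrix is allowed to have more columns. All our examples are built from copies of Strassen's scheme by mixing, and each copy can be lifted. Mixing leaves the number of multiplications unchanged, but it can destroy the possibility of lifting. So when a search over a finite field returns a scheme that does not lift, even a scheme known to be optimal, this need not mean that more multiplications are required in characteristic zero.

Our results are limited to the product of a $2\times2$-matrix with a $2\times n$-matrix for even~$n$. For odd~$n$, the matrix $\Psi$ of an optimal scheme is not square, and Section~\ref{sec:structure} would need a finer count. Theorem~\ref{thm:murphy} uses generic choices, so in positive characteristic its schemes may require a large extension of the prime field, and Theorem~\ref{thm:finite} does not cover~$\set Z_2$. We have made no effort to keep $n$ small, and it would be interesting to know the smallest format with an optimal scheme that does not lift. We also do not know whether the optimal schemes for square matrices satisfy Murphy's law, and our method does not give the dimension of the solution set for $3\times3$-matrices with 23 multiplications.

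\end{document}
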